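# Mixability of Sinkhorn and $f$-Divergences: When Probabilistic Forecasts Can Be Aggregated with Constant Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice in which forecasts and outcomes are arbitrary probability distributions on a ball in $\mathbb R^D$. The loss is the Sinkhorn divergence (the debiased entropic transport cost) with ground cost $|x-y|^p$, $0<p\le2$, and regularization $\varepsilon$. We prove that, in every dimension, constant regret is possible if and only if $p<2$. For $p<2$ the loss is exponentially concave with a learning rate polynomial in $\varepsilon$. For $p\le1$ the minimax regret with $N$ experts and $T$ steps has the exact order $\min\{(1+1/\varepsilon)\ln N,\sqrt{T\ln N}\}$. For the quadratic cost it equals $\sqrt{T\ln N}\,\exp(-\Theta(\ln\tau/\ln\ln\tau))$, where $\tau=T/\ln N$, however large $\varepsilon$ is. Mixtures of the experts' forecasts attain all these rates. We also give an explicit mixability criterion for $f$-divergences, which decides the cases of the Hellinger, Jensen–Shannon, Le Cam, Pearson and reverse Kullback–Leibler divergences.

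## 1. Introduction

In prediction with expert advice [1, 2], a learner repeatedly merges the forecasts of $N$ experts and tries to lose little more than the best of them. Protocol 1 gives the rules.

> **Protocol 1: Prediction with expert advice.**
> *Parameters:* number of experts $N\ge2$, horizon $T$, loss $\lambda:\Gamma\times\Omega\to[0,\infty]$.
> For $t=1,\dots,T$:
> 1. The experts announce $\gamma_t^1,\dots,\gamma_t^N\in\Gamma$.
> 2. The learner announces $\overline\gamma_t\in\Gamma$.
> 3. The outcome $\omega_t\in\Omega$ is shown, and each forecast $\gamma$ is charged $\lambda(\gamma,\omega_t)$.

The regret of the learner is
$$\sum_{t=1}^T\lambda(\overline\gamma_t,\omega_t)-\min_n\sum_{t=1}^T\lambda(\gamma^n_t,\omega_t).$$
The **minimax regret** $\mathcal R_T(N)$ is the smallest regret that the learner can guarantee against all experts and outcomes. For bounded convex losses it is $O(\sqrt{T\ln N})$. For $\eta$-mixable losses, Vovk's aggregating algorithm gives the bound $\ln N/\eta$ for every $T$. Mixability also yields fast rates in statistical learning [3].

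We consider **probabilistic forecasting**, where $\Gamma=\Omega$ is a set of probability distributions. For proper scoring rules with finitely many outcomes, mixability is described by the curvature of the Bayes risk [4]. Korotin, V'yugin and Burnaev [5] treated distribution-valued outcomes by showing that integrals of mixable losses are mixable. Their theorem covers the energy distance, maximum mean discrepancies, the Kullback–Leibler (KL) divergence and some transport costs on the line. Two important families remain outside its reach.

The first is **multi-dimensional optimal transport**, which has no quantile formula to integrate. Paris [6] studies exponential weights in geodesic spaces, including Wasserstein spaces, under curvature and regularity assumptions. In applications, multi-dimensional transport is commonly used in the following regularized form [7, 8, 9].

**Definition 1 (Sinkhorn divergence).** Let $\mathcal X$ be the closed unit ball of $\mathbb R^D$, let $0<p\le2$ and $\varepsilon>0$. For Borel probability measures $\gamma,\omega$ on $\mathcal X$, with set of couplings $\Pi(\gamma,\omega)$, put
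$$\mathrm{OT}(\gamma,\omega)=\min_{\pi\in\Pi(\gamma,\omega)}\int|x-y|^p\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\gamma\otimes\omega),$$
$$S(\gamma,\omega)=\mathrm{OT}(\gamma,\omega)-\tfrac12\mathrm{OT}(\gamma,\gamma)-\tfrac12\mathrm{OT}(\omega,\omega).$$

The range $p\le2$ is exactly the one in which the kernel $e^{-|x-y|^p/\varepsilon}$ is positive definite. The divergence is finite for empirical outcomes. It tends to the transport cost as $\varepsilon\to0$, and to half the energy distance with exponent $p$ as $\varepsilon\to\infty$ [9]. It is known to be convex in $\gamma$ [9], which gives regret $O(\sqrt{T\ln N})$. We know of no better bound for a finite $\varepsilon$.

The second family is that of **$f$-divergences**. Whether its robust members, such as reverse KL, are mixable was left open in [5].

**Our results are the following.**

1. The Sinkhorn divergence is mixable, and even exp-concave, for all $p<2$, $\varepsilon>0$ and $D\ge1$. No assumption on forecasts or outcomes is needed. For metric costs ($p\le1$) we find the minimax regret jointly in $N$, $T$ and $\varepsilon$. The power of $\varepsilon$ does not depend on the dimension.
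2. For the standard quadratic cost, the divergence is never mixable. Its minimax regret is $o(\sqrt T)$, but it is larger than every power $T^{1/2-\delta}$. We determine the order of the correction in the exponent.
3. For $p<2$, logarithmic regret is possible against *all* fixed distributions.
4. An explicit number $\kappa(f)$ decides the mixability of an $f$-divergence and gives its best learning rate within a factor of 3. The only exception is when $f$ grows exactly like $x\ln x$, where we prove that the criterion is sufficient.

**Organization.** Section 2 fixes definitions. Section 3 states the main theorem and proves the inequalities behind it. Section 4 treats the individual losses and completes the proofs. Appendix A contains an approximation lemma, and Appendix B recalls the analysis of exponential weights.

## 2. Preliminaries

**Definition 2 (Mixability and exp-concavity).** A loss $\lambda$ is *$\eta$-mixable* if for all forecasts $\gamma^1,\dots,\gamma^N$ and every probability vector $\alpha$ there is $\overline\gamma\in\Gamma$ such that
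$$e^{-\eta\lambda(\overline\gamma,\omega)}\ge\sum_n\alpha^ne^{-\eta\lambda(\gamma^n,\omega)}\qquad\text{for all }\omega\in\Omega .$$
It is *$\eta$-exp-concave* if the mixture $\overline\gamma=\sum_n\alpha^n\gamma^n$ always has this property.

Put $k(x,y)=e^{-|x-y|^p/\varepsilon}$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^D$. For a finite signed measure $\nu$ on $\mathcal X$, write $k\nu=\int k(\cdot,y)\,\nu(dy)$. Then $\langle h,k\nu\rangle_{\mathcal H}=\int h\,d\nu$ for $h\in\mathcal H$. The symbol $\|\cdot\|_\infty$ denotes the supremum over $\mathcal X$.

**Definition 3 (Potentials).** Let $\nu\neq0$ be a finite positive measure on $\mathcal X$. The function $v=k\nu$ is a *potential of $(\gamma,\omega)$* if the probability measure $k(x,y)\gamma(dx)\nu(dy)/v(x)$ has second marginal $\omega$. A function $w=k\mu$ with $\mu\ge0$ is a *self-potential of $\gamma$* if $\gamma=w\mu$.

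Every pair has a potential, and every $\gamma$ has a self-potential. This is the solvability of the Schrödinger system and of its symmetric version [9, 10]. Note that $\|w\|_{\mathcal H}^2=\int w\,d\mu=1$.

If $v=k\nu$ is a potential of $(\gamma,\omega)$, then $\omega=q\nu$ with $q=k(\gamma/v)$. For any $\gamma'$ and any $\pi\in\Pi(\gamma',\omega)$, the objective in Definition 1 equals
$$-\varepsilon\int\ln v\,d\gamma'-\varepsilon\int\ln q\,d\omega+\varepsilon\,\mathrm{KL}\Big(\pi\,\Big\|\,\frac{k(x,y)}{v(x)}\gamma'(dx)\nu(dy)\Big).\tag{1}$$
The last term is nonnegative, and it can be made zero when $\gamma'=\gamma$. Hence
$$\mathrm{OT}(\gamma',\omega)-\mathrm{OT}(\gamma,\omega)\ge-\varepsilon\int\ln v\,d(\gamma'-\gamma).\tag{2}$$
For $\omega=\gamma$ we may take $v=q=w$, so
$$F(\gamma):=-\tfrac12\mathrm{OT}(\gamma,\gamma)=\varepsilon\int\ln w\,d\gamma.\tag{3}$$

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $(D,p)$ when $p<2$, and only on $(D,\varepsilon)$ when $p=2$.

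## 3. Mixability (Exp-Concavity) of Sinkhorn Divergences

**Theorem 3.1 (Minimax regret of Sinkhorn divergences).** *Consider Protocol 1 with $\lambda=S$ and $T\ge\log_2N$.*

*(a) If $0<p<2$, then $S$ is $\eta$-exp-concave with*
$$\frac1\eta=C(1+\varepsilon^{-a}),\qquad a=1+\frac{(D+p)(p-1)_+}{p},$$
*and $c\min\{\varepsilon,1\}\ln N\le\mathcal R_T(N)\le C(1+\varepsilon^{-a})\ln N$.*

*(b) If $0<p\le1$, then, up to factors depending only on $D$ and $p$,*
$$\mathcal R_T(N)\asymp\min\Big\{\Big(1+\frac1\varepsilon\Big)\ln N,\ \sqrt{T\ln N}\Big\}.$$

*(c) If $p=2$ and $\tau=T/\ln N\ge C$, then*
$$\exp\Big(-C\frac{\ln\tau}{\ln\ln\tau}\Big)\le\frac{\mathcal R_T(N)}{\sqrt{T\ln N}}\le\exp\Big(-c\frac{\ln\tau}{\ln\ln\tau}\Big).$$
*In particular, $S$ is not mixable.*

*The exponentially weighted mixture of the forecasts attains all the upper bounds.*

The lower bounds hold for learners that may output any distribution on $\mathcal X$. The upper bounds require only the $N$ experts' losses at each step, and no barycenter has to be computed.

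The change at $p=2$ comes from the space $\mathcal H$. The gradient of $S(\cdot,\omega)$ is a difference of logarithms of functions from $\mathcal H$, while the curvature of $S$ controls functions from $\mathcal H$ itself. For $p<2$ this is a Sobolev space, which is locally closed under taking logarithms. For $p=2$ it consists of entire functions, whose logarithms can have branch points.

The next inequality makes the statement about curvature precise. The map $\gamma\mapsto w$ into the unit sphere of $\mathcal H$ comes from [9]. Lavenant et al. [11] used it to study the Hessian of $S$ on the diagonal. We need a global bound with explicit constants.

**Theorem 3.2 (Curvature inequality).** *Let $w,w'$ be self-potentials of $\gamma,\gamma'$, and let $v$ be a potential of $(\gamma,\omega)$. Put $\varphi=\ln(w/v)$ and $\mathcal B=\int\ln(w'/w)\,d\gamma'$. Then*
$$S(\gamma',\omega)-S(\gamma,\omega)\ge\varepsilon\int\varphi\,d(\gamma'-\gamma)+\varepsilon\mathcal B,\qquad \mathcal B\ge\tfrac12\|w-w'\|^2_{\mathcal H}.\tag{4}$$
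*Moreover, for every $h\in\mathcal H$ the function $\psi=h/w$ satisfies*
$$\Big(\int\psi\,d(\gamma'-\gamma)\Big)^2\le\big(4\|\psi\|_\infty^2+2\|h\|_{\mathcal H}^2\big)\,\mathcal B.\tag{5}$$

*Proof.* By (3),
$$F(\gamma')-F(\gamma)=\varepsilon\int\ln w\,d(\gamma'-\gamma)+\varepsilon\mathcal B.\tag{6}$$
Adding (2) gives the first part of (4).

Let $\rho=w/w'$. Since $w$ and $w'$ are unit vectors,
$$\int\rho\,d\gamma'=\langle w,w'\rangle_{\mathcal H}=1-\tfrac12\|w-w'\|_{\mathcal H}^2\le1 .$$
Therefore $\mathcal B=\mathcal B_1+\mathcal B_2$, where
$$\mathcal B_1=\int(\rho-1-\ln\rho)\,d\gamma'\ge\int(1-\sqrt\rho)^2d\gamma',\qquad\mathcal B_2=\tfrac12\|w-w'\|_{\mathcal H}^2 .$$
This proves the second part of (4).

We have $\int(1+\sqrt\rho)^2d\gamma'\le4$, so Cauchy–Schwarz gives $\int|1-\rho|\,d\gamma'\le2\sqrt{\mathcal B_1}$. Finally,
$$\Big|\int\psi\,d(\gamma'-\gamma)\Big|=\Big|\int\psi(1-\rho)\,d\gamma'+\langle h,w'-w\rangle_{\mathcal H}\Big|\le2\|\psi\|_\infty\sqrt{\mathcal B_1}+\|h\|_{\mathcal H}\sqrt{2\mathcal B_2}.$$
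One more use of Cauchy–Schwarz gives (5). ∎

Taking $\omega=\gamma$ and $v=w$ in (4) recovers the bound of [9]:
$$S(\gamma',\gamma)\ge\tfrac\varepsilon2\|w-w'\|_{\mathcal H}^2\ge0.\tag{7}$$

Upper bounds on the regret now reduce to approximating $\varphi$.

**Lemma 3.3 (Upper bounds).** *Let $M>0$ and $\beta\ge0$. Suppose that for every pair $(\gamma,\omega)$ there are $h\in\mathcal H$ and $b\in\mathbb R$ such that*
$$\|h\|_{\mathcal H}\le M,\qquad\|h/w\|_\infty\le\min\{M,M^2\},\qquad\|\varphi-b-h/w\|_\infty\le\beta .$$
*Then the exponentially weighted mixture, with a suitable learning rate, has regret at most*
$$12\varepsilon M^2\ln N+2\varepsilon\beta\sqrt{T\ln N}.$$
*If $\beta=0$, then $S$ is $(12\varepsilon M^2)^{-1}$-exp-concave.*

*Proof.* Fix $\omega$ and apply the hypothesis at $\gamma=\overline\gamma=\sum_n\alpha^n\gamma^n$. Put
$$a_n=\int\frac hw\,d(\gamma^n-\overline\gamma),\qquad b_n=\int\Big(\varphi-\frac hw\Big)d(\gamma^n-\overline\gamma).$$
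Both sequences have mean zero under $\alpha$. Also $|a_n|\le2M^2$, and the $b_n$ lie in an interval of length $2\beta$. By Theorem 3.2,
$$S(\gamma^n,\omega)-S(\overline\gamma,\omega)\ge\varepsilon\Big(a_n+\frac{a_n^2}{6M^2}+b_n\Big).$$
Let $\theta=\varepsilon\eta\le1/(12M^2)$ and $z_n=2\theta a_n$, so that $|z_n|\le1/3$. By Cauchy–Schwarz,
$$\sum_n\alpha^ne^{-\eta[S(\gamma^n,\omega)-S(\overline\gamma,\omega)]}\le\Big(\sum_n\alpha^ne^{-z_n-z_n^2}\Big)^{1/2}\Big(\sum_n\alpha^ne^{-2\theta b_n}\Big)^{1/2}\le e^{\theta^2\beta^2}.$$
Here we used $e^{-z-z^2}\le1-z$ for $z\le1/2$ in the first factor, and Hoeffding's lemma in the second.

For $\beta=0$ this is exp-concavity. In general, Appendix B bounds the regret by $\ln N/\eta+\eta\varepsilon^2\beta^2T$. Choose $\eta=\min\{1/(12\varepsilon M^2),\sqrt{\ln N/T}/(\varepsilon\beta)\}$. ∎

For lower bounds we use the classical device of random outcomes [2, 12].

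**Lemma 3.4 (Lower bounds).** *Suppose that outcomes $\omega^\pm$, forecasts $\gamma^\pm$ and numbers $\ell_\pm$, $d\ge0$, $e$ satisfy*
$$S(\gamma,\omega^+)+S(\gamma,\omega^-)\ge\ell_++\ell_-\quad\text{for all }\gamma,\qquad S(\gamma^i,\omega^j)\le\ell_j-ijd+e\quad\text{for }i,j=\pm1 .$$
*Let $J=\lfloor\log_2N\rfloor$. For every positive integer $n\le T/J$,*
$$\mathcal R_T(N)\ge J\big(d\,\mathbb E|\xi_1+\dots+\xi_n|-en\big)\ge J\big(d\sqrt{n/2}-en\big),$$
*where the $\xi_t$ are independent uniform signs.*

*Proof.* Split the first $Jn$ steps into $J$ blocks of length $n$. For every choice of $\gamma^+$ or $\gamma^-$ in each block, let some expert follow that choice. Let $\omega_t=\omega^{\xi_t}$, and subtract $\ell_{\xi_t}$ from all losses at step $t$.

The learner's expected total is then nonnegative. In each block, the best expert's total is at most $en-d|\sum\xi_t|$. In the remaining steps, let all experts predict the outcome exactly; by (7) the regret cannot decrease. The last inequality of the lemma is Khintchine's. ∎

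## 4. Forecasting under Particular Divergences

### 4.1. Summary Table

Table 1 collects the results. For $f$-divergences, $\eta^*$ is the largest mixability rate.

| Loss | Mixable | Regret or learning rate |
|---|---|---|
| Sinkhorn, $0<p\le1$ | yes, by mixture | $\Theta(\min\{(1+1/\varepsilon)\ln N,\sqrt{T\ln N}\})$ |
| Sinkhorn, $1<p<2$ | yes, by mixture | $O((1+\varepsilon^{-a})\ln N)$ |
| Sinkhorn, $p=2$ | no | $\sqrt{T\ln N}\,e^{-\Theta(\ln\tau/\ln\ln\tau)}$ |
| Squared Hellinger, $f=1-\sqrt x$ | yes, by mixture | $\eta^*\in[\kappa/3,\kappa]$, $\kappa=\sqrt2$ |
| Jensen–Shannon, $f=\frac x2\ln x-\frac{1+x}2\ln\frac{1+x}2$ | yes, by mixture | $\eta^*\in[\kappa/3,\kappa]$, $\kappa=8/(3\ln^23)$ |
| Le Cam, $f=(x-1)^2/(x+1)$ | yes, by mixture | $\eta^*\in[\kappa/3,\kappa]$, $\kappa=1/2$ |
| Total variation, Pearson $\chi^2$ | no | $\kappa=0$ |
| Reverse KL | no | infinite regret in one step |

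*Table 1. Mixability of Sinkhorn divergences and $f$-divergences.*

### 4.2. Subquadratic Costs

Let $0<p<2$ and $s=(D+p)/2$. We write $H^s$ for the $L^2$ Sobolev space on $\mathbb R^D$, and $H^s(\mathbb B)$ for the space of its restrictions to the unit ball $\mathbb B$. Since $s<p+D/2$, the function $|x|^p$ is locally in $H^s$. We use three published facts. The last two rely on $s>D/2$.

**(F1)** The Fourier transform of $e^{-|x|^p}$ lies between two positive multiples of $(1+|\xi|)^{-D-p}$ [13]. Hence $\mathcal H=H^s$ with equivalent norms when $\varepsilon=1$. By scaling, $\|h\|^2_{\mathcal H}\le C\varepsilon\|h\|_{H^s}^2$ when $\varepsilon\ge1$.

**(F2)** The spaces $H^s$ and $H^s(\mathbb B)$ are algebras and embed into the bounded continuous functions. Let $\Phi$ be smooth near a compact interval containing $0$, with $\Phi(0)=0$. Then $\|\Phi\circ u\|_{H^s(\mathbb B)}\le C\|u\|_{H^s(\mathbb B)}$ for all $u$ with values in that interval and in a fixed bounded subset of $H^s(\mathbb B)$. The constant also depends on $\Phi$, the interval and the subset [14, Section 2.8].

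**(F3)** $\|Vh\|_{H^s}\le C\sup_z\|V(z+\cdot)\|_{H^s(\mathbb B)}\,\|h\|_{H^s}$ [15].

These facts control soft minima. Let $m$ be a probability measure, and suppose $\|E_y\|_{H^s(\mathbb B)}\le A\le C$ for all $y$. Apply (F2) with $e^{-t}-1$, average over $y$, and apply (F2) with $\ln(1+t)$. This gives
$$\Big\|\ln\int e^{-E_y}\,m(dy)\Big\|_{H^s(\mathbb B)}\le CA.\tag{8}$$

#### 4.2.1. Exp-Concavity

We verify the hypothesis of Lemma 3.3 with $\beta=0$. A potential can vary over $\mathcal X$ by a factor exponential in $1/\varepsilon$. To avoid paying this factor, we normalize it separately on each small ball.

*Proof of the upper bounds in Theorem 3.1(a),(b).* **Case $\varepsilon\le1$.** Dilate space by $R=\varepsilon^{-1/p}$. The kernel becomes $e^{-|x-y|^p}$, the set $\mathcal X$ becomes the ball of radius $R$, and $\mathcal H$-norms are unchanged. Put $\Lambda=R^{(p-1)_+}$. Fix a smooth function $\zeta$ that equals $1$ on $\mathbb B$ and vanishes outside $2\mathbb B$. For a probability measure $m$ on $\mathcal X$, define
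$$U_m(x)=\zeta(x/R)\ln(km)(x).$$
We claim that
$$\|U_mh\|_{H^s}\le CR^p\Lambda^s\|h\|_{H^s}\qquad\text{for all }h\in H^s.\tag{9}$$

Let $V(x)=U_m(x/\Lambda)$. This function vanishes on $z+\mathbb B$ unless $|z|\le3R\Lambda$. For such $z$ and for $x\in\mathbb B$,
$$\ln(km)\Big(\frac{z+x}\Lambda\Big)=\ln(km)\Big(\frac z\Lambda\Big)+\ln\int e^{-E_y(x)}\,m_z(dy).\tag{10}$$
Here $m_z$ is the probability measure proportional to $k(z/\Lambda,y)\,m(dy)$, and
$$E_y(x)=\Lambda^{-p}\big(|x+b|^p-|b|^p\big),\qquad b=z-\Lambda y,\qquad|b|\le4R\Lambda .$$

If $|b|\ge2$, then $1\le|x+b|\le5R\Lambda$. Each derivative of $E_y$ of order $j$, $1\le j\le\lceil s\rceil$, is then bounded by
$$C\Lambda^{-p}|x+b|^{p-j}\le C\Lambda^{-p}(R\Lambda)^{(p-1)_+}=C.$$
Since $E_y(0)=0$, it follows that $\|E_y\|_{H^s(\mathbb B)}\le C$. If $|b|<2$, the same bound holds because $|x|^p$ is locally in $H^s$ and $\Lambda\ge1$.

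By (8), the last term of (10) has norm at most $C$. The other term is a constant of absolute value at most $(4R)^p$. The cutoff has uniformly bounded derivatives, so $\|V(z+\cdot)\|_{H^s(\mathbb B)}\le CR^p$. By (F3), multiplication by $V$ has norm at most $CR^p$ on $H^s$.

By dilation, multiplication by $U_m=V(\Lambda\,\cdot)$ obeys the same bound for the norm with Fourier weight $(\Lambda^2+|\xi|^2)^{s/2}$. That norm lies between $\|\cdot\|_{H^s}$ and $\Lambda^s\|\cdot\|_{H^s}$. This proves (9).

Now let $w=k\mu$ and $v=k\nu$, and let $m,m'$ be $\mu,\nu$ normalized to mass one. On $\mathcal X$, the function $\varphi$ equals $U_m-U_{m'}$ plus a constant. Take $h=w(U_m-U_{m'})$. Since $\|w\|_{\mathcal H}=1$, (F1) and (9) give $\|h\|_{\mathcal H}\le CR^p\Lambda^s$. Also $\|h/w\|_\infty\le CR^p$. Lemma 3.3 applies with $M=CR^p\Lambda^s\ge1$ and $\beta=0$, and $\varepsilon M^2=C\varepsilon^{-a}$.

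**Case $\varepsilon>1$.** We keep $\mathcal X=\mathbb B$. Applying (8) to $E_y=|\cdot-y|^p/\varepsilon$ gives $\|\varphi-b\|_{H^s(\mathbb B)}\le C/\varepsilon$ for some constant $b$. From $\iint k\,d\mu\,d\mu=1$ we get $\mu(\mathcal X)\le C$, and hence $\|w\|_{H^s(\mathbb B)}\le C$.

So $w(\varphi-b)$ extends from $\mathbb B$ to a function $h$ with $\|h\|_{H^s}\le C/\varepsilon$. By (F1), $\|h\|_{\mathcal H}^2\le C/\varepsilon$. Also $\|h/w\|_\infty\le C/\varepsilon$. Lemma 3.3 applies with $M^2=C/\varepsilon$ and $\beta=0$. This completes the proof of exp-concavity and of the upper bound in (a).

Finally, for any $\varepsilon$, both $\ln w$ and $\ln v$ oscillate by at most $2^p/\varepsilon$ on $\mathcal X$. Lemma 3.3 with $h=0$, $\beta=2^p/\varepsilon$ and $M$ small gives regret at most $C\sqrt{T\ln N}$. Since $a=1$ for $p\le1$, the upper bound in (b) follows. ∎

#### 4.2.2. Optimality

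*Proof of the lower bounds in Theorem 3.1(a),(b).* Let $e_1$ be the first basis vector and $\omega^\pm=\delta_{\pm e_1}$. The self-potentials of these outcomes are $k(\cdot,\pm e_1)$. By (7), every $\gamma$ satisfies
$$\tfrac12\big[S(\gamma,\omega^+)+S(\gamma,\omega^-)\big]\ge\tfrac\varepsilon4\big(1-e^{-2^p/\varepsilon}\big)\ge\tfrac18\min\{\varepsilon,1\}=:\ell .$$
Use Lemma 3.4 with $\gamma^\pm=\omega^\pm$, $\ell_\pm=\ell$, $d=2^{p-1}$, $e=d-\ell$ and $n=1$. It gives $\mathcal R_T(N)\ge J\ell$. This proves the lower bound in (a), and also in (b) when $\varepsilon$ is bounded away from zero.

Now let $p\le1$ and $\varepsilon\le1$. We have $S(\gamma,\delta_y)=\int|x-y|^pd\gamma+F(\gamma)$. Put
$$W(x)=\tfrac12\big(|x-e_1|^p+|x+e_1|^p\big)-2^{p-1}.$$
Suppose $h\in\mathcal H$ and $h\ge e^{-W/\varepsilon}$ on $\mathcal X$. By Jensen's inequality,
$$\int\ln(h/w)\,d\gamma\le\ln\langle h,w\rangle_{\mathcal H}\le\ln\|h\|_{\mathcal H}.$$
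With (3), this gives $\int W\,d\gamma+F(\gamma)\ge-\varepsilon\ln\|h\|_{\mathcal H}$. The first condition of Lemma 3.4 therefore holds with
$$\ell_\pm=2^{p-1}-\varepsilon\ln\|h\|_{\mathcal H}.$$

**Case $p<1$.** Let $t$ be the distance from $x$ to the nearer of $\pm e_1$. The other distance is at least $\max\{t,2-t\}$, so $W(x)\ge ct^p$. Take $h=\sum_\pm e^{-c|x\mp e_1|^p/\varepsilon}$. By (F1) and dilation, $\|h\|_{\mathcal H}\le C$. The forecasts $\gamma^\pm=\delta_{\pm e_1}$ satisfy the second condition of Lemma 3.4 with $d=2^{p-1}$ and $e=C\varepsilon$.

**Case $p=1$.** Write $x=(x_1,x_\perp)$. On $\mathcal X$ we have $W(x)\ge\sqrt{1+|x_\perp|^2}-1\ge|x_\perp|^2/3$. Take $h=\exp(1-x_1^2-|x_\perp|^2/(3\varepsilon))$. After dilation by $1/\varepsilon$, this is a Gaussian whose widths are bounded below, so its $H^s$ and $L^2$ norms are comparable. Hence $\|h\|_{\mathcal H}^2\le C\varepsilon^{-(D+1)/2}$, and
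$$\ell_\pm\ge1+\tfrac{D+1}4\,\varepsilon\ln\varepsilon-C\varepsilon .$$
Let $\gamma^\pm$ be uniform on the tube $\{\pm x_1\in[\frac14,\frac12],\ |x_\perp|\le\sqrt\varepsilon/2\}$. Then $\int|x-je_1|\,d\gamma^i\le1-\frac38ij+\varepsilon$. Dropping the marginal constraints in Definition 1 gives
$$F(\gamma^\pm)\le\tfrac\varepsilon2\ln\iint k\,d\gamma^\pm d\gamma^\pm\le\tfrac\varepsilon2\ln\frac{C\varepsilon^D}{\varepsilon^{(D-1)/2}}\le\tfrac{D+1}4\,\varepsilon\ln\varepsilon+C\varepsilon .$$
The terms $\varepsilon\ln\varepsilon$ cancel, so the second condition holds with $d=3/8$ and $e=C\varepsilon$.

In both cases, fix a small constant $\varepsilon_0$. For $\varepsilon\le\varepsilon_0$, take $n=\min\{\lfloor T/J\rfloor,\lfloor(\varepsilon_0/\varepsilon)^2\rfloor\}$. Then $en\le d\sqrt n/4$, and Lemma 3.4 gives
$$\mathcal R_T(N)\ge cJ\sqrt n\ge c\min\{\sqrt{T\ln N},\ \ln N/\varepsilon\}.\qquad∎$$

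#### 4.2.3. Competing with All Distributions

The same estimates allow the learner to compete with the best fixed distribution, that is, with the Sinkhorn barycenter of the outcomes.

**Corollary 4.1.** *For $p<2$ and $\varepsilon\le1$ there is a strategy such that, for all outcomes,*
$$\sum_{t=1}^TS(\overline\gamma_t,\omega_t)-\inf_\gamma\sum_{t=1}^TS(\gamma,\omega_t)\le C\varepsilon^{-a-D/p}(1+\ln T).$$

*Proof.* Work in the dilated coordinates of Section 4.2.1. If $\|\psi\|_{\mathcal H}\le1$, then $\|\psi\|_\infty\le1$, and $\|w\psi\|_{\mathcal H}\le C$ by (F1) and (F2). Taking the supremum over such $\psi$ in (5) gives $\mathcal B\ge c\|k\gamma'-k\gamma\|_{\mathcal H}^2$.

On $\mathcal X$, the function $g=(U_m-U_{m'})\,\zeta(\cdot/R)$ equals $\varphi$ up to a constant. By (9), $\|g\|_{\mathcal H}\le CMR^{D/2}$. So (4) shows that $S(\cdot,\omega)$, viewed on the compact convex set $\{k\gamma\}\subset\mathcal H$, is $\sigma$-strongly convex with $\sigma=c\varepsilon$. It has subgradients of norm at most $G=C\varepsilon MR^{D/2}$.

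Projected online gradient descent on such losses has regret at most $G^2(1+\ln T)/(2\sigma)$. This is [16, Theorem 1], whose proof holds in any Hilbert space. Substituting $G$ and $\sigma$ gives the claim. ∎

### 4.3. Quadratic Cost

Let $p=2$. For a finite positive measure $\nu$ on $\mathcal X$,
$$k\nu(x)=e^{-|x|^2/\varepsilon}L_\nu(x),\qquad L_\nu(z)=\int e^{(2\langle z,y\rangle-|y|^2)/\varepsilon}\,\nu(dy).$$
The function $L_\nu$ is entire on $\mathbb C^D$. The power series of the kernel shows that $e^{-|x|^2/\varepsilon}x^j$ has squared $\mathcal H$-norm $j!\,(\varepsilon/2)^{|j|}$ for every multi-index $j$.

#### 4.3.1. Upper Bound

*Proof of the upper bound in Theorem 3.1(c).* If $|\operatorname{Im}z|\le\varepsilon/2$, the integrand defining $L_\nu$ has argument in $[-1,1]$. Thus $\operatorname{Re}L_\nu(z)\ge\cos(1)\,L_\nu(\operatorname{Re}z)$. It follows that $\ln(L_\nu/L_\nu(0))$ is holomorphic in a fixed complex neighbourhood of $[-1,1]^D$, and is bounded there uniformly in $\nu$.

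For a self-potential $w=k\mu$, the identity $\iint k\,d\mu\,d\mu=1$ gives $1\le\mu(\mathcal X)\le C$. So $L_\mu\ge c$ on $\mathcal X$, and $Q=L_\mu\cdot(\varphi-\varphi(0))$ is holomorphic and bounded by $C$ in that neighbourhood.

The tensor Chebyshev coefficients of $Q$ therefore decay geometrically. Truncate the expansion at total degree $m$. This gives a polynomial $P$ with $\|Q-P\|_\infty\le Ce^{-cm}$ whose monomial coefficients have absolute sum at most $C^m$. For $h=e^{-|x|^2/\varepsilon}P$ we obtain
$$\|h\|_{\mathcal H}^2\le C^mm!,\qquad\|h/w\|_\infty\le C,\qquad\|\varphi-\varphi(0)-h/w\|_\infty\le Ce^{-cm}.$$
By Lemma 3.3, the regret is at most
$$\sqrt{T\ln N}\,\big[(Cm)^m\tau^{-1/2}+Ce^{-cm}\big].$$
Take $m=\lfloor\ln\tau/(4\ln\ln\tau)\rfloor$. Then $(Cm)^m\le\tau^{1/4}$ for large $\tau$, and the bound follows. ∎

#### 4.3.2. Lower Bound

We construct two outcomes whose best compromise $\gamma$ is known exactly. We then perturb $\gamma$ so that its two losses move in opposite directions by at least $c^m$, while their average grows by at most $C^m/m!$.

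*Proof of the lower bound in Theorem 3.1(c).* **Step 1: the outcomes.** All measures constructed here live on the first coordinate axis, which we identify with $\mathbb R$. The learner is not restricted to this axis.

Let $I=[-\frac12,\frac12]$. For $j=0,1,2$, let $\nu_j$ be Lebesgue measure on $I$, convolved $j$ times with $\frac12(\delta_{-1/4}+\delta_{1/4})$ and then multiplied by $Ze^{y^2/\varepsilon}$. These measures are supported in $[-1,1]$. On all of $\mathbb R^D$,
$$v_j(x):=k\nu_j(x)=Ze^{-|x|^2/\varepsilon}L(x_1)\chi(x_1)^j,$$
where
$$L(t)=\int_Ie^{2ty/\varepsilon}dy,\qquad\chi(t)=\cosh\frac t{2\varepsilon}.$$

Choose $Z>0$ so that $\gamma=v_1\nu_1$ is a probability measure. Its self-potential is $w=v_1$, and its density on $I$ is bounded below. For $j=0,2$, let $\omega_j$ be the second marginal of $k(x,y)\gamma(dx)\nu_j(dy)/v_j(x)$. Then $v_j$ is a potential of $(\gamma,\omega_j)$, and the corresponding functions $\varphi$ are
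$$\varphi_0=\ln\chi,\qquad\varphi_2=-\ln\chi .$$
They sum to zero. By (4), every distribution $\gamma'$ on $\mathcal X$ satisfies
$$S(\gamma',\omega_0)+S(\gamma',\omega_2)\ge S(\gamma,\omega_0)+S(\gamma,\omega_2).\tag{11}$$

**Step 2: the perturbation.** By Lemma A.1, for each $m$ there is a function $\sigma:I\to[-1,1]$ that is orthogonal to all polynomials of degree less than $m$ and satisfies $\int_I\sigma L\chi^2\ln\chi\ge c^m$. Put
$$\Delta_0(dx)=c_0\,\sigma(x)L(x)\chi(x)^2\,dx,\qquad\Delta=\Delta_0-\Delta_0(I)\,\gamma .$$
Here $c_0>0$ does not depend on $m$ and is small enough that $|\Delta_0|\le\gamma/2$. Then $\gamma^\pm=\gamma\pm\Delta$ are probability measures.

For $|y|\le1$ and $j=0,1,2$,
$$\int\frac{k(x,y)}{v_j(x)}\Delta_0(dx)=\frac{c_0}Z\int_I\sigma(x)\,e^{(2xy-y^2)/\varepsilon}\chi(x)^{2-j}dx .$$
The factor multiplying $\sigma$ has $m$-th derivative at most $C^m$ on $I$. Subtracting its Taylor polynomial shows that the integral has absolute value at most $C^m/m!$. Integrating the case $j=1$ against $\nu_1(dy)$ gives the same bound for $\Delta_0(I)$. Hence, with $\epsilon_m=C^m/m!$ and $m$ large,
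$$r_j(y):=\int\frac{k(x,y)}{v_j(x)}\Delta(dx)\ \text{ satisfies }\ |r_j|\le\epsilon_m\text{ on }[-1,1],\qquad d:=\varepsilon\int\ln\chi\,d\Delta\ge c^m .$$

**Step 3: the experts' losses.** Let $\gamma'=\gamma+\Delta$, with self-potential $w'$. The case $\gamma-\Delta$ is identical. Since $\Delta$ has total mass zero, $k(\Delta/w)$ is orthogonal to $w$ in $\mathcal H$. By Jensen and Cauchy–Schwarz,
$$\mathcal B\le\ln\int\frac{w'}w\,d\gamma'\le\ln\big\|w+k(\Delta/w)\big\|_{\mathcal H}=\tfrac12\ln\Big(1+\int\frac{r_1}w\,d\Delta\Big)\le C\epsilon_m .$$

For $j=0,2$, consider
$$\pi(dx,dy)=\Big(\frac{k(x,y)}{v_j(x)}-r_j(y)\Big)\gamma'(dx)\,\nu_j(dy).$$
This measure is positive for large $m$, since $k/v_j\ge c$. Its first marginal is $\gamma'$ because $\int r_j\,d\nu_j=0$. Its second marginal is $\omega_j$ by the definition of $r_j$. Its density with respect to the reference measure in (1) is at most $1+C\epsilon_m$. Therefore
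$$\mathrm{OT}(\gamma',\omega_j)-\mathrm{OT}(\gamma,\omega_j)\le-\varepsilon\int\ln v_j\,d\Delta+C\epsilon_m .$$
Adding (6), we obtain
$$S(\gamma^\pm,\omega_j)\le S(\gamma,\omega_j)\pm\varepsilon\int\varphi_j\,d\Delta+C\epsilon_m.\tag{12}$$

**Step 4: the regret.** By (11) and (12), Lemma 3.4 applies with $\omega^+=\omega_2$, $\omega^-=\omega_0$, $\ell_\pm=S(\gamma,\omega^\pm)$ and $e=C\epsilon_m$. Take $n=\lfloor T/J\rfloor\asymp\tau$ and $m=\lceil\ln\tau/\ln\ln\tau\rceil$. Then $e=\tau^{-1+o(1)}$ and $d\ge c^m=\tau^{-o(1)}$. So $en$ is negligible compared with $d\sqrt n$, and $\mathcal R_T(N)\ge c^m\sqrt{T\ln N}$ for large $\tau$.

This bound tends to infinity with $T$, so $S$ is not mixable. Theorem 3.1 is proved. ∎

For $N=2$ the experts in this proof never change their forecasts. So at $p=2$ the regret against all fixed distributions is at least $T^{1/2-o(1)}$, in contrast with Corollary 4.1.

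### 4.4. $f$-Divergences

Let $f$ be convex and non-affine on $(0,\infty)$, with $f(1)=0$, and let $f(0)$ denote its limit at zero. Let $\Gamma=\Omega$ be the set of Borel distributions on $[0,1)$. Any uncountable standard Borel space gives the same game. The loss is
$$D_f(\omega\|\gamma)=\int f\Big(\frac{d\omega}{d\gamma}\Big)d\gamma+f'(\infty)\,\omega_{\rm sing},$$
where $\omega_{\rm sing}$ is the mass of the part of $\omega$ singular to $\gamma$.

If $f(0)<\infty$, define
$$G(x)=f(0)-f(x)+xf'(x),\qquad\kappa(f)=\operatorname*{ess\,inf}_{x:\,G(x)>0}\frac{\max\{2,x\}\,x^2f''(x)}{G(x)^2}.$$
The derivatives exist almost everywhere, so no smoothness is assumed.

**Theorem 4.2 (Mixability of $f$-divergences).**

*(a) If $f(0)=\infty$, then $\mathcal R_1(2)=\infty$, even when the experts and the outcome have positive densities.*

*(b) If $f(0)<\infty$ and $\kappa(f)>0$, then $D_f$ is $\kappa(f)/3$-exp-concave.*

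*(c) Suppose that $f(0)<\infty$ and that $f(x)\asymp x\ln x$ fails as $x\to\infty$. If $D_f$ is $\eta$-mixable, then $\eta\le\kappa(f)$.*

In particular, a bounded $f$-divergence is mixable if and only if it is exp-concave. No aggregation rule improves on the learning rate of the mixture by more than a factor of 3.

*Proof.* (a) Adding a multiple of $x-1$, we may assume $f\ge0$. Let one expert have densities $t$ and $2-t$ on the two halves of $[0,1)$, and let the other have them reversed. The learner gives some half a mass of at least $1/2$. Let the outcome equal the expert whose density there is $t$. That expert has zero loss. By data processing, the learner loses at least $f(t)/2$, which tends to infinity as $t\to0$.

For (b) and (c), put $u(r)=r\,(f(0)-f(1/r))$. This function is concave and nondecreasing. With $x=1/r$ we have $u'(r)=G(x)$ and $u''(r)=-x^3f''(x)$. Moreover,
$$D_f(\omega\|\gamma)=f(0)-\int u\Big(\frac{d\gamma}{d\omega}\Big)d\omega,$$
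and $\kappa=\kappa(f)$ is the largest number such that
$$\kappa\,u'(r)^2\le\max\{1,2r\}\,|u''(r)|\quad\text{for almost all }r.\tag{13}$$

(b) An $f$-divergence is the supremum of its values on finite partitions [17], and an infimum of concave functions is concave. So it suffices to treat a finite space. By continuity, it suffices to treat segments $\gamma_t=\gamma_0+t\Delta$ of strictly positive probability vectors.

Put $r_i=\gamma_{t,i}/\omega_i$ and $A(t)=\sum_{\omega_i>0}\omega_iu(r_i)$. For almost every $t$, Cauchy–Schwarz and (13) give
$$A'(t)^2\le\Big(\sum_i\frac{\Delta_i^2\,u'(r_i)^2}{\omega_i\max\{1,2r_i\}}\Big)\Big(\sum_i\omega_i\max\{1,2r_i\}\Big)\le\frac3\kappa\,|A''(t)|.$$
Since $A$ is concave, the singular part of its second derivative is nonpositive. Hence $e^{\kappa A/3}$ is concave.

(c) Fix $r>0$ and $0<t\le1/2$, and put $\theta=\min\{1,1/(2r)\}$. Take two experts with densities $1\pm t$ and $1\mp t$ on the two halves of $[0,1)$. Let $\overline\gamma$ be their aggregate for equal weights.

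One half has $\overline\gamma$-mass at most $1/2$. Averaging over cyclic shifts within that half, we find a set $E$ in it with length $\theta r$ and $\overline\gamma(E)\le\theta r$. If $\theta<1$, then for any small $\rho>0$ we similarly find a set $E'$ in the other half with length $2(1-\theta)\rho$ and $\overline\gamma(E')\le4(1-\theta)\rho$.

Let $\omega$ spread mass $\theta$ uniformly on $E$ and mass $1-\theta$ uniformly on $E'$. By Jensen's inequality,
$$\int u(d\overline\gamma/d\omega)\,d\omega\le\theta u(r)+(1-\theta)u(4\rho).$$
For the two experts, the same integral is at least $\theta u(r\pm rt)+(1-\theta)u(\rho)$. Mixability therefore gives
$$e^{\eta\theta u(r)}\,e^{\eta(1-\theta)[u(4\rho)-u(\rho)]}\ge\tfrac12\big(e^{\eta\theta u(r+rt)}+e^{\eta\theta u(r-rt)}\big).\tag{14}$$

For $r\le1/2$ we have $\theta=1$, and letting $t\to0$ yields $\eta u'^2\le-u''$ almost everywhere. Hence $u'(r)\le1/(\eta r)$ for small $r$, which implies $f(x)=O(x\ln x)$. By the assumption on $f$, it follows that $\liminf_{x\to\infty}f(x)/(x\ln x)=0$.

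This forces $\liminf_{\rho\to0}[u(4\rho)-u(\rho)]=0$. Indeed, otherwise $-u(\rho)$ would grow at least like $\ln(1/\rho)$, and $f(x)=f(0)-xu(1/x)$ would grow at least like $x\ln x$.

We may thus remove the second factor on the left of (14) for every $r$. Letting $t\to0$ gives $\eta\theta\,u'(r)^2\le-u''(r)$ almost everywhere. This is (13) with $\eta$ in place of $\kappa$. ∎

The $f$-divergence rows of Table 1 follow by computing $x^2f''/G^2$. It equals $x^{-1/2}$ for Hellinger, $2x/((1+x)\ln^2(1+x))$ for Jensen–Shannon, and $(1+x)/(2x^2)$ for Le Cam. It equals $2/x^2$ for Pearson and $0$ for total variation. Reverse KL has $f=-\ln x$ and falls under (a).

## 5. Conclusion

Entropic optimal transport admits constant-regret aggregation of arbitrary forecasts, in any dimension, exactly when the cost exponent is below two. For metric costs the regret has the sharp order $\ln N/\varepsilon$ when $\varepsilon$ is small and the game is long. For the quadratic cost, no finite amount of regularization improves the exponent of $\sqrt T$. For Sinkhorn divergences and for bounded $f$-divergences alike, the plain mixture is a valid aggregation rule whenever the loss is mixable.

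Three questions are not settled here. We do not claim that the exponent $a$ is optimal for $1<p<2$. We have not tracked how the constants depend on $D$. For $f\asymp x\ln x$, we have shown only that $\kappa(f)>0$ is sufficient for mixability.

## Appendix A. Polynomial Approximation of a Logarithm

**Lemma A.1.** *Let $I$, $L$, $\chi$ be as in Section 4.3.2, and let $\Phi=L\chi^2\ln\chi$. For every $m\ge1$ there is a measurable $\sigma:I\to[-1,1]$, orthogonal to all polynomials of degree less than $m$, such that $\int_I\sigma\Phi\ge c^m$.*

*Proof.* Let $E_m$ be the $L^1(I)$ distance from $\Phi$ to these polynomials. By the Hahn–Banach theorem, it suffices to show that $E_m\ge c^m$.

Let $\Theta$ and $P$ be the primitives, vanishing at $0$, of $\Phi$ and of its best approximant. Then $\deg P\le m$, and $|\Theta-P|\le E_m\le C$ on $I$. By Bernstein's lemma on the growth of polynomials [18], $|P|\le C^m$ on any fixed disc in $\mathbb C$.

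The function $\chi$ has a simple zero at $i\pi\varepsilon$. Continue $\Theta$ from $0$ to $2i\pi\varepsilon$ along two arcs that pass on opposite sides of this zero. We obtain bounded holomorphic branches $\Theta_1,\Theta_2$ on bounded simply connected domains $U_1,U_2\supset I$. Near $2i\pi\varepsilon$ their derivatives differ by $\pm2\pi iL\chi^2\not\equiv0$. So $\Theta_1(z)\ne\Theta_2(z)$ at some point $z\in(U_1\cap U_2)\setminus I$. None of these choices depends on $m$.

Let $\theta_j>0$ be the harmonic measure of $I$ in $U_j\setminus I$, seen from $z$. The function $\Theta_j-P$ is bounded by $E_m$ on $I$ and by $C^m$ on $U_j$. The two-constants theorem [18] gives $|\Theta_j(z)-P(z)|\le E_m^{\theta_j}(C^m)^{1-\theta_j}$. Since $P$ is single-valued,
$$0<|\Theta_1(z)-\Theta_2(z)|\le C^m\big(E_m^{\theta_1}+E_m^{\theta_2}\big).$$
Hence $E_m\ge c^m$. ∎

## Appendix B. Exponential Weights

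We recall the standard argument [1, 2]. Let $L_t^n$ be the cumulative loss of expert $n$ after $t$ steps. Put $\alpha_t^n\propto e^{-\eta L_{t-1}^n}$, and predict $\overline\gamma_t=\sum_n\alpha_t^n\gamma_t^n$. Suppose that at each step
$$\lambda(\overline\gamma_t,\omega_t)\le-\frac1\eta\ln\sum_n\alpha_t^ne^{-\eta\lambda(\gamma_t^n,\omega_t)}+g .$$
When we sum over $t$, the logarithms telescope:
$$\sum_t\lambda(\overline\gamma_t,\omega_t)\le-\frac1\eta\ln\Big(\frac1N\sum_ne^{-\eta L_T^n}\Big)+gT\le\min_nL_T^n+\frac{\ln N}\eta+gT .$$
Lemma 3.3 uses this with $g=\eta\varepsilon^2\beta^2$.
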